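# Semi-supervised learning at zero explained variance: how many labels reveal a gain?

Claude

*Autonomous unpublished manuscript*

## Summary

Unlabeled covariates improve the estimation of a mean only when they explain part of the outcome's variance. We ask how many labels are needed to find out whether they do, and give an answer for an arbitrary class of outcome models. It is determined by the smallest second moment of a mixture likelihood ratio, which depends only on the covariances between members of the class. That this quantity gives a lower bound is classical. We prove a converse: whenever it diverges at $k$ labels, an explicit test is consistent with $(2+c)k$ labels, for any $c>0$. The constant two cannot be reduced. No smoothness, sparsity, convexity or symmetry is assumed, and the outcome needs only a second-moment bound. The same argument characterizes signal detection over every bounded set in the Gaussian sequence model, and the detection of heterogeneous treatment effects.

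*Some key words*: Coefficient of determination; Minimax testing; Model-lean inference; Second moment method.

## 1. Introduction

Suppose that $n$ independent copies of $(X,Y)$ are observed together with $m$ further copies of $X$ alone. Zhang & Bradic (2022) showed that the extra covariates lower the asymptotic variance of an estimate of $E(Y)$ by $(1-\tau)b^2$. Here $\tau=\lim n/(n+m)$, and $b^2$ is the variance explained by a working model, which may be any class of functions. Their semi-supervised $R^2$ estimates $b^2/\mathrm{var}(Y)$ and so measures the gain. Its normal limit, however, degenerates at $b^2=0$, and it requires the working model to be learned faster than $n^{-1/4}$. This leaves a more basic question. For an arbitrary class of outcome models, how many labels does it take to tell that there is any gain? The learning rate does not give the answer: in a dense linear model with $p$ covariates, detection takes of order $p^{1/2}$ labels while learning takes of order $p$ (Kong & Valiant, 2018).

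Our main result holds for every class $\mathcal G$ of centred regression functions bounded by one. Let

$$
\mathcal M(k)=\inf_\nu\iint\big[1+\mathrm{cov}\{h(X),h'(X)\}\big]^k\,d\nu(h)\,d\nu(h'),\tag{1}
$$

where $\nu$ ranges over priors on $\mathcal G$. When the law $P_X$ of the covariates is known, the minimax sum of error probabilities $\mathcal E_n$ for testing $b^2=0$ against $\mathcal G$ satisfies

$$
1-\{1-1/\mathcal M(n)\}^{1/2}\ \le\ \mathcal E_n\ \le\ \mathcal M(k)^{-(1-2k/n)}\qquad(n/4\le k<n/2).\tag{2}
$$

The left inequality is the second moment method (Ingster & Suslina, 2003). The right inequality is our contribution. It says that this method, once optimized over the prior, never loses more than a factor of two in the sample size needed for consistent detection.

Minimax detection has mostly been worked out one class at a time. Examples are $\ell_q$ bodies (Baraud, 2002), sparse regression (Ingster et al., 2010; Arias-Castro et al., 2011), combinatorial classes (Addario-Berry et al., 2010) and convex cones (Wei et al., 2019). Cai & Guo (2020) treat semi-supervised detection in sparse linear models. The closest general results concern the Gaussian sequence model. Neykov (2023) determined the rate for convex sets that are orthosymmetric and quadratically convex. Jia & Polyanskiy (2025) obtained a lower bound for convex orthosymmetric sets, and named an entropy-type characterization of testing as a longer-term goal. We are not aware of an earlier result showing that the second moment method is tight for all classes. Gaps of exactly the size allowed by (2) have been met in particular models: a factor $2^{1/2}$ in signal strength by Banks et al. (2018), and a factor of two in sample size by Reeves et al. (2019).

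The argument uses only the first two moments of one observation, so it extends beyond regression. We apply it to the Gaussian sequence model and to the heterogeneity of treatment effects, which governs the gain from unlabeled data in causal problems.

## 2. Detecting explained variance

### 2.1. From the efficiency gain to a testing problem

Until §2.4, $P_X$ is known, which corresponds to $m=\infty$. Write $\langle f,f'\rangle=E\{f(X)f'(X)\}$ and $\|f\|^2=\langle f,f\rangle$. Let $\mathcal G$ be any nonempty set of functions with $E\{g(X)\}=0$ and $\|g\|\le1$. A typical choice is the set of centred members of a working model whose variance exceeds a given level.

**Condition 1.** For every $f$ in the linear span of $\mathcal G$, $E\{Y^2f(X)^2\}\le\|f\|^2$.

**Condition 2.** Every $g\in\mathcal G$ satisfies $|g|\le1$.

Condition 1 fixes the scale of the outcome. It holds if $E(Y^2\mid X)\le1$. For linear classes it also holds, after $Y$ is divided by a constant, under the fourth-moment condition of Zhang & Bradic (2022). Condition 2 is needed only for lower bounds, and §3 gives an alternative to it.

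For $g\in\mathcal G\cup\{0\}$, let $\mathcal P(g)$ consist of the laws with marginal $P_X$ that satisfy Condition 1 and have $E\{Yf(X)\}=\langle g,f\rangle$ for all $f$ in the span of $\mathcal G$. Thus $g$ is the projection of $Y$ on that span, and the explained variance is $b^2=\|g\|^2$. The residual may be heteroscedastic and heavy-tailed, and its conditional mean need not vanish. The minimax error is

$$
\mathcal E_n=\inf_\phi\Big\{\sup_{P\in\mathcal P(0)}E_P(\phi)+\sup_{g\in\mathcal G}\ \sup_{P\in\mathcal P(g)}E_P(1-\phi)\Big\},
$$

where $\phi\in[0,1]$ is the rejection probability of a test based on $n$ labeled observations.

Throughout, a prior is a finitely supported probability measure. For every prior and every integer $j\ge0$,

$$
\iint\langle h,h'\rangle^j\,d\nu(h)\,d\nu(h')=\Big\|\int h^{\otimes j}\,d\nu(h)\Big\|^2\ge0.\tag{3}
$$

Hence $\mathcal M(k)$ is at least one and nondecreasing in $k$, and (1) is a convex quadratic minimization. If a group of linear isometries acts transitively on a finite $\mathcal G$, the uniform prior is a minimizer.

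### 2.2. From a least favourable prior to a test

Fix $a\in[1/4,1/2)$ and a prior $\nu$. Put $\xi_i(h)=Y_ih(X_i)$ and

$$
U_\nu(g)=\int(1+a\langle g,h\rangle)^n\,d\nu(h),\qquad \omega(\nu)=\int U_\nu\,d\nu .
$$

A first candidate for a test statistic is $\Lambda=\int\prod_{i=1}^n\{1+a\xi_i(h)\}\,d\nu(h)$. Its second moment under the null is at most $\omega(\nu)$, and its mean under $\mathcal P(g)$ is $U_\nu(g)$. If $\nu$ minimizes $\omega$, then $U_\nu(g)\ge\omega(\nu)$ for every $g\in\mathcal G$. When $\omega(\nu)$ is large, the mean under each alternative therefore lies many null standard deviations from zero.

This does not yet give a test. The large mean may come from a rare event, and we have no useful bound on the variance of $\Lambda$ under the alternative. We instead modify $\Lambda^2$ so that it is unlikely to be small. Define

$$
K_i(h,h')=\{1+a\xi_i(h)\}\{1+a\xi_i(h')\}+\frac{a(1-a)}3\big\{\xi_i(h)\xi_i(h')+2\langle h,h'\rangle\big\}
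$$

and

$$
Q=\iint\prod_{i=1}^nK_i(h,h')\,d\nu(h)\,d\nu(h').\tag{4}
$$

Without the second term of $K_i$, $Q$ would equal $\Lambda^2$. That term combines an observed covariance with a population covariance, and the latter is where the unlabeled data enter. The weights $1/3$ and $2/3$ also appear in the martingale inequality of Delyon (2009).

**Theorem 1.** *Let $\gamma=1/(2a)-1\in(0,1]$. For every prior $\nu$ and every $n$, we have $Q\ge0$ and*

$$
E_P(Q)\le\omega(\nu)\quad\text{for }P\in\mathcal P(0),\qquad\quad E_P(Q^{-\gamma})\le U_\nu(g)^{-2\gamma}\quad\text{for }P\in\mathcal P(g).
$$

By Markov's inequality, rejecting when $Q\ge\omega(\nu)/\alpha$ gives a test of level $\alpha$ in finite samples. Its type II error is at most $[\omega(\nu)/\{\alpha U_\nu(g)^2\}]^\gamma$. The negative moment is the essential point, because it turns a large mean into a large value with high probability.

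### 2.3. Optimality

**Theorem 2.** *For every class $\mathcal G$ and all integers $k,n$ with $n/4\le k<n/2$, the upper bound in (2) holds. Under Condition 2, the lower bound in (2) holds for every $n$, even if the laws are restricted to those with $Y\in\{-1,1\}$ and $E(Y\mid X)=g(X)$.*

**Corollary 1.** *Let Condition 2 hold.*

*(a) For $0<\alpha\le1/4$, let $n_\alpha=\min\{n:\mathcal E_n\le\alpha\}$ and $k_\alpha=\min\{k:\mathcal M(k)\ge1/(2\alpha)\}$. Then $k_\alpha\le n_\alpha\le16k_\alpha$.*

*(b) Let $n\to\infty$, with $P_X$ and $\mathcal G$ allowed to depend on $n$. If $\mathcal M(n)$ is bounded, then $\mathcal E_n$ stays away from zero. If $\mathcal M(\lceil\lambda n\rceil)\to\infty$ for some $\lambda<1/2$, then $\mathcal E_n\to0$.*

**Theorem 3.** *For every $\lambda\in(1/2,1)$, there is a sequence of classes satisfying Condition 2 for which $\mathcal M(\lceil\lambda n\rceil)\to\infty$ and $\mathcal E_n\to1$.*

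The constant $1/2$ in Corollary 1(b) is therefore exact. Up to a universal factor, the number of labels depends on $P_X$ and $\mathcal G$ only through the covariances $\langle g,g'\rangle$. Moreover, the lower bound uses correctly specified binary outcomes, while the upper bound covers all of $\mathcal P(g)$. Heavy tails, heteroscedasticity and misspecification orthogonal to the class thus cost at most a universal factor, whatever the class.

The results have three limitations. The scale in Condition 1 must be known. The test need not be computable in polynomial time. Finally, they concern the boundary $b^2=0$, and do not give the rate for estimating $b^2$ away from it.

### 2.4. Finitely many unlabeled observations

Now let $P_X$ be unknown and put $N=n+m$. Let $\mathcal F$ be a countable class of functions with values in $[-1,1]$. Among laws with $E(Y^2\mid X)\le1$, we test the hypothesis that $E(Y\mid X)$ is constant against the alternative that it belongs to $\mathcal F$. Define $\mathcal M$ by (1) with priors on $\mathcal F$, and put

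$$
d_N=\sup_{f,f'\in\mathcal F}\big|\mathrm{cov}_N(f,f')-\mathrm{cov}(f,f')\big|,
$$

where $\mathrm{cov}_N$ is computed under the empirical law $P_N$ of all $N$ covariate vectors.

**Theorem 4.** *Let $n/4\le k<n/2$. There is a test, constructed with $P_N$ in place of $P_X$, such that for every $P_X$ its maximal type I and type II errors sum to at most*

$$
\mathcal M(k)^{-(1-2k/n)}+nE(d_N)/8+n^2/N .
$$

For finite $\mathcal F$, Hoeffding's inequality shows that the last two terms vanish once $m\gg n^2\log(2|\mathcal F|)$. We do not claim that this requirement on $m$ is optimal.

## 3. Beyond bounded outcome models

Linear functions of Gaussian covariates violate Condition 2. The upper bound in Theorem 2 is unaffected, and the lower bound changes little.

**Theorem 5.** *Let $P_X=N(\mu,C)$ and $\mathcal G=\{x\mapsto\beta^{\mathrm T}(x-\mu):\beta\in B\}$, where $\beta^{\mathrm T}C\beta\le r<1/3$ on $B$. Then $\mathcal E_n\ge1/\{4\mathcal M(n')\}$ for every integer $n'\ge n(1+r)/(1-3r)$, even if $(X,Y)$ is known to be jointly Gaussian.*

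Here both the covariance matrix and the set of slopes are arbitrary. When $r\to0$, the gap to the upper bound is again a factor of two.

Consider next the Gaussian sequence model $y=\theta+n^{-1/2}z$, where $z$ has independent standard normal coordinates. Let $\mathcal E_n^{\mathrm G}$ be the minimax sum of errors for testing $\theta=0$ against $\theta\in T\subset\ell_2$. Define

$$
\mathcal J_T(t)=\inf_\nu\iint\exp(t\langle\theta,\theta'\rangle)\,d\nu(\theta)\,d\nu(\theta'),
$$

with the infimum over priors on $T$.

**Theorem 6.** *For every nonempty bounded $T\subset\ell_2$ and every $a\in[1/4,1/2)$,*

$$
1-\{1-1/\mathcal J_T(n)\}^{1/2}\le\mathcal E_n^{\mathrm G}\le\mathcal J_T(an)^{-(1-2a)}.
$$

For a single point $\theta$ and $a=1/4$, the upper bound is $\exp(-n\|\theta\|^2/8)$, which has the exact error exponent. If $T$ lies on a sphere of radius $b$, then

$$
\log\mathcal J_T(t)=tb^2-H(t),\qquad H(t)=-\log\inf_\nu\iint\exp(-t\|\theta-\theta'\|^2/2)\,d\nu(\theta)\,d\nu(\theta').
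$$

Replacing the Gaussian kernel by the indicator of $\|\theta-\theta'\|\le t^{-1/2}$ would turn $H(t)$ into the logarithm of a packing number (Motzkin & Straus, 1965). Detection is thus decided by comparing $nb^2$ with a smoothed metric entropy at scale $n^{-1/2}$. This is a characterization of the kind sought by Jia & Polyanskiy (2025), with the qualification that the entropy is a smoothed one.

The quantity $\mathcal J$ can often be computed without designing a test. Let $\mathcal H$ be a bounded subset of a Hilbert space. In the direct sum of $p$ copies of that space, let $T$ consist of the vectors with $s$ entries taken from $\mathcal H$ and all other entries zero. With independent and identically distributed covariates, this is a sparse additive model with an arbitrary component class.

**Proposition 1.** *If $S$ and $S'$ are independent uniform subsets of $\{1,\ldots,p\}$ of size $s$, then $\mathcal J_T(t)=E\{\mathcal J_{\mathcal H}(t)^{|S\cap S'|}\}$. In particular, $1+u\le\mathcal J_T(t)\le e^u$, where $u=s^2\{\mathcal J_{\mathcal H}(t)-1\}/p$.*

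Combined with Theorem 6, this gives a rule that is valid for every $\mathcal H$ when $s^2\ll p$. Detecting $s$ components among $p$ takes the same number of observations, up to a universal factor, as detecting one component with error probability $s^2/p$. Smooth components were studied by Gayraud & Ingster (2012). For $\mathcal H=\{\pm bs^{-1/2}\}$ we obtain $u=s^2\{\cosh(tb^2/s)-1\}/p$, the familiar sparse detection criterion.

## 4. Heterogeneous treatment effects

Suppose that every record also carries a treatment indicator $D$, so that with $m=\infty$ the propensity score $e(X)=\mathrm{pr}(D=1\mid X)\in(0,1)$ is known. Let

$$
\Delta(X)=E(Y\mid X,D=1)-E(Y\mid X,D=0).
$$

With correct outcome models, Theorem 6 of Zhang & Bradic (2022) shows that unlabeled data reduce the asymptotic variance of the estimated average treatment effect by $(1-\tau)\,\mathrm{var}\{\Delta(X)\}$. There is thus no gain when the effect is constant.

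Put $w=e(1-e)$ and $\langle f,f'\rangle_w=E\{w(X)f(X)f'(X)\}$. Let $\mathcal G$ satisfy Condition 2, with its members centred so that $\langle g,1\rangle_w=0$. Among laws with $E(Y^2\mid X,D)\le1$, we test the hypothesis that $\Delta$ is constant against the alternative that it is a constant plus a member of $\mathcal G$.

**Theorem 7.** *The minimax error of this problem satisfies both inequalities in (2), with $\langle h,h'\rangle_w$ replacing the covariance in (1).*

No outcome regression is estimated, and the propensity score need not be bounded away from zero or one. Poor overlap enters only through the weight $w$.

## Supplementary material

### A. Notation

For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Inside a double integral, $\rho$ denotes the inner product of the two arguments, and $d\nu\,d\nu$ is omitted.

We prove the upper bounds in a more general setting. The set $\mathcal G$ lies in the unit ball of a real Hilbert space, and $\xi_1,\ldots,\xi_n$ are independent and identically distributed random linear functionals on its span. Their law has *signal* $g\in\mathcal G\cup\{0\}$ if, for all $f$ in the span,

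$$
E\{\xi_1(f)\}=\langle g,f\rangle,\qquad E\{\xi_1(f)^2\}\le\|f\|^2.\tag{A.1}
$$

Under $\mathcal P(g)$, the functionals $\xi_i(f)=Y_if(X_i)$ have signal $g$.

### B. Proofs of main results

#### B.1. Auxiliary lemmas

The first lemma is the key step. It is a real-variable substitute for the bound $E\log|A+W|\ge\log|A|$, which Jensen's formula gives for rotation-invariant complex $W$. The other two lemmas are standard.

**Lemma 1.** *Let $0<\gamma\le1$ and $\kappa=(2\gamma+1)/3$. Let $A$ be a real number and $W$ a square-integrable real random variable with $A+E(W)\neq0$. Then*

$$
E\Big[\big\{(A+W)^2+\kappa W^2+2\kappa E(W^2)\big\}^{-\gamma}\Big]\le|A+E(W)|^{-2\gamma}.
$$

*Proof.* Put $\mu=E(W)$, $s=\mathrm{var}(W)$ and $v=s+\mu^2$. By homogeneity we may assume that $A+\mu=1$. Let $c=1+\kappa=2(\gamma+2)/3$ and $R=A^2+2cv>0$. Completing the square gives

$$
q(x):=(A+x)^2+\kappa x^2+2\kappa v=c(x+A/c)^2+\kappa R/c .
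$$

Thus $q>0$, $q''=2c$ and $(q')^2=4(cq-\kappa R)$. For $f=q^{-\gamma}$, the identity $(2\gamma+1)c=2\kappa(\gamma+2)$ yields

$$
f''=4\gamma\kappa\big\{(\gamma+2)q^{-\gamma-1}-(\gamma+1)Rq^{-\gamma-2}\big\}.
$$

As a function of $q>0$, the expression in braces is largest at $q=R$. Hence $f''\le4\gamma\kappa R^{-\gamma-1}$ everywhere. We have $q(\mu)=1+u$ with $u=\kappa(2s+3\mu^2)$, so Taylor's theorem at $\mu$ gives

$$
E\{f(W)\}\le(1+u)^{-\gamma}+2\gamma\kappa sR^{-\gamma-1}.
$$

Convexity of $x^{-\gamma}$ gives $1\ge(1+u)^{-\gamma}+\gamma u(1+u)^{-\gamma-1}$. It therefore suffices to prove that

$$
2s\le(2s+3\mu^2)\{R/(1+u)\}^{\gamma+1}.\tag{B.1}
$$

Put $d=\mu-\mu^2-s$. Since $\kappa\le1$,

$$
R-(1+u)=-2\mu+2s+(3-\kappa)\mu^2\ge-2d .
$$

If $d\le0$, then (B.1) follows at once. Otherwise $0<d\le1/4$ and $R/(1+u)\ge1-2d$. Since $\gamma\le1$, it follows that $\{R/(1+u)\}^{\gamma+1}\ge(1-2d)^2\ge1-4d$. Finally, expanding both sides verifies that

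$$
(2s+3\mu^2)(1-4d)-2s=2\{2s-\mu(1-2\mu)\}^2+\mu^2(1-2\mu)^2+4\mu^2s .
$$

The right side is nonnegative, which proves (B.1). $\square$

The next lemma is the usual variational property of an equilibrium measure.

**Lemma 2.** *Let $F$ be a symmetric kernel on a set, with $0\le F\le B$, and let $\omega_0=\inf_\nu\iint F$. If $0<t\le1/2$ and a prior $\nu$ has $\iint F\le\omega_0+t^2$, then $\int F(g,h)\,d\nu(h)\ge\omega_0-t(1+B)$ for every $g$.*

*Proof.* Write $U=\int F(g,h)\,d\nu(h)$. Evaluating the double integral at $(1-t)\nu+t\delta_g$ gives

$$
\omega_0\le(1-t)^2(\omega_0+t^2)+2t(1-t)U+t^2B .
$$

Hence $2(1-t)U\ge(2-t)\omega_0-t(1+B)$. Divide by $2(1-t)$, which lies between $1$ and $2-t$. $\square$

**Lemma 3.** *Let $L$ be the likelihood ratio of a mixture of alternatives with respect to a null law $P_0$. Then the maximal errors of any test sum to at least $1-\{1-1/E_0(L^2)\}^{1/2}$, and hence to at least $1/\{2E_0(L^2)\}$.*

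*Proof.* The sum is at least $1-E_0|L-1|/2$. By the Cauchy–Schwarz inequality, $E_0|L-1|/2\le[1-\{E_0(L^{1/2})\}^2]^{1/2}$. By Hölder's inequality, $1=E_0(L)\le\{E_0(L^{1/2})\}^{2/3}\{E_0(L^2)\}^{1/3}$. Combining these gives the first bound, and $1-(1-x)^{1/2}\ge x/2$ gives the second. $\square$

#### B.2. Proofs of the main results

*Proof of Theorem 1.* We use only (A.1). Let $\nu$ give mass $\nu_l$ to $h_l$ for $l=1,\ldots,L$. Define the matrices $G=(\langle h_l,h_{l'}\rangle)$ and $\Gamma=(E\{\xi_1(h_l)\xi_1(h_{l'})\})$, so that $\Gamma\preceq G$. Each $K_i$, viewed as an $L\times L$ matrix, is positive semidefinite. By the Schur product theorem, so are entrywise products of the $K_i$, and hence $Q\ge0$.

Part 1. Let the signal be zero, and let $\mathbf 1$ be the vector of ones. Then

$$
0\preceq E(K_i)=\mathbf 1\mathbf 1^{\mathrm T}+\Big\{a^2+\frac{a(1-a)}3\Big\}\Gamma+\frac{2a(1-a)}3G\preceq\mathbf 1\mathbf 1^{\mathrm T}+aG .
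$$

Entrywise powers preserve this ordering, again by the Schur product theorem. Independence now gives $E(Q)\le\iint(1+a\rho)^n=\omega(\nu)$.

Part 2. Let the signal be $g$, and put $\psi_l=1+a\langle g,h_l\rangle>0$. For $j=0,\ldots,n$, define

$$
Q_j=\sum_{l,l'}\nu_l\nu_{l'}(\psi_l\psi_{l'})^{n-j}\prod_{i\le j}K_i(h_l,h_{l'}).
$$

Then $Q_0=U_\nu(g)^2>0$ and $Q_n=Q$. We show that $Q_j^{-\gamma}$ is a supermartingale.

Condition on $\xi_1,\ldots,\xi_{j-1}$, write $E_j$ for the conditional expectation, and suppose inductively that $Q_{j-1}>0$. The matrix $V$ with entries

$$
V_{ll'}=\nu_l\nu_{l'}(\psi_l\psi_{l'})^{n-j}\prod_{i<j}K_i(h_l,h_{l'})
$$

is now fixed and positive semidefinite. Write $V_{ll'}=x_l^{\mathrm T}x_{l'}$ with $x_l\in\mathbb R^L$, and put

$$
A=\sum_lx_l,\qquad W=a\sum_l\xi_j(h_l)x_l .
$$

Then $A+E_j(W)=\sum_l\psi_lx_l$, so $Q_{j-1}=\|A+E_j(W)\|^2$. With $\kappa$ as in Lemma 1, we have $\kappa a^2=a(1-a)/3$. Also $E_j\|W\|^2=a^2\mathrm{tr}(V\Gamma)\le a^2\mathrm{tr}(VG)$. Therefore

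$$
Q_j=\|A+W\|^2+\kappa\|W\|^2+2\kappa a^2\mathrm{tr}(VG)\ge\|A+W\|^2+\kappa\|W\|^2+2\kappa E_j\|W\|^2 .
$$

Let $A_1$ and $W_1$ be the components of $A$ and $W$ along the unit vector in the direction of $A+E_j(W)$. Replacing each vector by its component can only decrease the right side, and $\{A_1+E_j(W_1)\}^2=Q_{j-1}$. Lemma 1 gives $E_j(Q_j^{-\gamma})\le Q_{j-1}^{-\gamma}$. In particular, $Q_j>0$ almost surely. Iterating over $j$ completes the proof. $\square$

*Proof of Theorem 2.* Part 1. For the upper bound we again use only (A.1). Fix $a\in[1/4,1/2)$ and put

$$
\omega_0=\inf_\nu\iint(1+a\rho)^n\ge1 .
$$

Given $\eta\in(0,1)$, Lemma 2 shows that every prior with $\omega(\nu)$ close enough to $\omega_0$ satisfies $\omega(\nu)\le\omega_0+\eta$ and $\inf_{g\in\mathcal G}U_\nu(g)\ge\omega_0-\eta$. Construct $Q$ from such a prior, and set

$$
Z=Q/\omega_0^{2-2a},\qquad\phi=\min\{1,(1-2a)Z\}.
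$$

Since $2a\gamma=1-2a$, the weighted arithmetic–geometric mean inequality gives $(1-2a)Z+2aZ^{-\gamma}\ge1$. Hence $1-\phi\le2aZ^{-\gamma}$. By Theorem 1, the maximal errors of $\phi$ sum to at most

$$
(1-2a)\frac{\omega_0+\eta}{\omega_0^{2-2a}}+2a\Big\{\frac{\omega_0^{2-2a}}{(\omega_0-\eta)^2}\Big\}^{\gamma}.
$$

Letting $\eta\to0$ yields

$$
\mathcal E_n\le\omega_0^{-(1-2a)}.\tag{B.2}
$$

Now take $a=k/n$. Since $a(n-i)\ge k-i$ for $i\ge0$, we have $\binom nja^j\ge\binom kj$ for every $j$. The binomial theorem and (3) then give $\omega_0\ge\mathcal M(k)$.

Part 2. Under Condition 2, let $\mathrm{pr}(Y=y\mid X)=\{1+yg(X)\}/2$ for $y=\pm1$. This law belongs to $\mathcal P(g)$. Its likelihood ratio with respect to the case $g=0$ is $1+Yg(X)$, and

$$
E_0[\{1+Yg(X)\}\{1+Yg'(X)\}]=1+\langle g,g'\rangle .
$$

The mixture over $\nu$ therefore has $E_0(L^2)=\iint(1+\rho)^n$. Apply Lemma 3 and optimize over $\nu$. $\square$

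*Proof of Corollary 1.* Theorem 2 gives $\mathcal E_n\ge1/\{2\mathcal M(n)\}$. This proves $n_\alpha\ge k_\alpha$ and the first claim in (b). Since $1+\rho\ge0$, Jensen's inequality gives $\mathcal M(4k)\ge\mathcal M(k)^4$. For $k=k_\alpha$ it follows that

$$
\mathcal E_{16k}\le\mathcal M(4k)^{-1/2}\le4\alpha^2\le\alpha .
$$

For the last claim, monotonicity of $\mathcal M$ lets us assume that $\lambda\ge1/4$. Apply Theorem 2 with $k=\lceil\lambda n\rceil$. $\square$

*Proof of Theorem 3.* Choose $\lambda'\in(1/2,\lambda)$, and put $b=n^{-1/4}$ and $p=\lceil\exp(\lambda'n^{1/2})\rceil$. Let $X$ be uniform on $\{-1,1\}^p$, and let $\mathcal G=\{x\mapsto bx_j:j\le p\}$. These functions are orthogonal, so

$$
\mathcal M(k)=1+\{(1+b^2)^k-1\}/p,
$$

which diverges for $k=\lceil\lambda n\rceil$.

For the binary outcomes used in the proof of Theorem 2, the uniform mixture has $L=p^{-1}\sum_jL_j$, where $L_j=\prod_i(1+bY_iX_{ij})$. Under the null, the $L_j$ are independent with mean one. Fix $r\in(1,2\lambda')$. Then

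$$
E_0(L_1^r)=\Big\{\frac{(1+b)^r+(1-b)^r}2\Big\}^n=\exp\big[\{r(r-1)/2+o(1)\}n^{1/2}\big].
$$

For independent centred variables and $1\le r\le2$, von Bahr & Esseen (1965) proved that $E|\sum_jZ_j|^r\le2\sum_jE|Z_j|^r$. Hence

$$
E_0|L-1|^r\le2p^{1-r}\{1+E_0(L_1^r)\}\to0,
$$

because $r/2<\lambda'$. Therefore $\mathcal E_n\ge1-E_0|L-1|/2\to1$. $\square$

*Proof of Theorem 4.* Centre $\mathcal F$ under $P_N$, and let $\mathcal M_N$ be the corresponding value of (1). Put $\zeta=1-2k/n$. Use the test from the proof of Theorem 2 for the marginal $P_N$, choosing the prior so that the error bound is at most $\mathcal M_N(k)^{-\zeta}+n/N$. Taking the first suitable prior in a fixed enumeration of those with rational masses makes this choice measurable.

Consider an auxiliary experiment. Draw $N$ covariate vectors from $P_X$, select $n$ of their indices uniformly with replacement, and draw an independent outcome for each selection. Given the $N$ covariate vectors, the labeled pairs are independent with marginal $P_N$, and they satisfy (A.1). Thus, for any null law and any alternative law with marginal $P_X$, the two errors sum to at most $E\{\mathcal M_N(k)^{-\zeta}\}+n/N$.

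Conditionally on the indices being distinct, the labeled pairs and $P_N$ have the same joint law as in the actual experiment. A repeated index has probability at most $n(n-1)/(2N)$. The actual errors therefore sum to at most $E\{\mathcal M_N(k)^{-\zeta}\}+n^2/N$.

It remains to compare $\mathcal M_N$ with $\mathcal M$. Let $\rho$ and $\rho_N$ denote the population and empirical covariances. We have $0\le1+\rho\le1+d_N+\rho_N$, and (3) applies to $\rho_N$. Hence, for every prior,

$$
\iint(1+\rho)^k\le\iint(1+d_N+\rho_N)^k\le(1+d_N)^k\iint(1+\rho_N)^k .
$$

Thus $\mathcal M(k)\le(1+d_N)^k\mathcal M_N(k)$. Since $\mathcal M_N(k)\ge1$,

$$
\mathcal M_N(k)^{-\zeta}-\mathcal M(k)^{-\zeta}\le1-(1+d_N)^{-k\zeta}\le k\zeta d_N\le nd_N/8 .\qquad\square
$$

*Proof of Theorem 5.* Put $\sigma^2=1-2r$. For $g\in\mathcal G\cup\{0\}$, let $Y=g(X)+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2-\|g\|^2)$ is independent of $X$. For centred linear $f$,

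$$
E\{Y^2f(X)^2\}=\sigma^2\|f\|^2+2\langle g,f\rangle^2\le\|f\|^2,
$$

so this law belongs to $\mathcal P(g)$. For $g\ne0$, Mehler's formula expresses its likelihood ratio with respect to the case $g=0$ as

$$
L_g=\sum_{j\ge0}(\|g\|/\sigma)^j\,\mathrm{He}_j(Y/\sigma)\,\mathrm{He}_j\{g(X)/\|g\|\},
$$

where the $\mathrm{He}_j$ are the orthonormal Hermite polynomials. Hence $E_0(L_gL_{g'})=(1-\rho/\sigma^2)^{-1}$, where $\rho=\langle g,g'\rangle$. This is at most one if $\rho\le0$. For $0\le\rho\le r$,

$$
-\log(1-\rho/\sigma^2)\le\frac{\rho}{1-3r}\le\frac{1+r}{1-3r}\log(1+\rho).
$$

For $n$ observations, the mixture over $\nu$ therefore has $E_0(L^2)\le1+\iint(1+\rho)^{n'}\le2\iint(1+\rho)^{n'}$. Apply Lemma 3 and optimize over $\nu$. $\square$

*Proof of Theorem 6.* The mixture over $\nu$ has $E_0(L^2)=\iint e^{n\rho}$, so Lemma 3 gives the lower bound.

For the upper bound, let $r=\sup_{\theta\in T}\|\theta\|^2$ and fix an integer $\ell\ge1$. Generate independent standard Gaussian sequences $z_1,\ldots,z_\ell$ with average $\bar z$, and put $y_i=(n/\ell)^{1/2}y+z_i-\bar z$. The $y_i$ are independent Gaussian sequences with mean $(n/\ell)^{1/2}\theta$ and identity covariance. The functionals

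$$
\xi_i(f)=(1+nr/\ell)^{-1/2}\sum_jy_{ij}f_j
$$

satisfy (A.1) with signal $\{n/(\ell+nr)\}^{1/2}\theta$, which lies in the unit ball. Applying (B.2) with $\ell$ observations gives

$$
\mathcal E_n^{\mathrm G}\le\Big\{\inf_\nu\iint\Big(1+\frac{an\rho}{\ell+nr}\Big)^{\ell}\Big\}^{-(1-2a)} .
$$

As $\ell\to\infty$, the integrand tends to $e^{an\rho}$ uniformly over $|\rho|\le r$. $\square$

*Proof of Proposition 1.* Write $J=\mathcal J_{\mathcal H}(t)\ge1$ and $\Psi(x)=E(x^{|S\cap S'|})$, and fix $\eta\in(0,1)$. By Lemma 2, there is a prior $\nu_0$ on $\mathcal H$ with $\iint e^{t\rho}\le J+\eta$ and $\int e^{t\langle g,h\rangle}d\nu_0(h)\ge J-\eta$ for all $g\in\mathcal H$.

Let $\nu$ choose $S$ uniformly and fill its positions independently from $\nu_0$. The kernel $e^{t\rho}$ factors over positions. Its double integral under $\nu$ is thus at most $\Psi(J+\eta)$, and $\int e^{t\langle\theta,\theta'\rangle}d\nu(\theta')\ge\Psi(J-\eta)$ for every $\theta\in T$. The kernel is positive semidefinite, so the Cauchy–Schwarz inequality shows that its double integral under any prior on $T$ is at least $\Psi(J-\eta)^2/\Psi(J+\eta)$. Letting $\eta\to0$ gives $\mathcal J_T(t)=\Psi(J)$.

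Finally,

$$
\Psi(J)=\sum_{j=0}^s\binom sj^2\binom pj^{-1}(J-1)^j .
$$

The first two terms sum to $1+u$, and the $j$th term lies between $0$ and $u^j/j!$. $\square$

*Proof of Theorem 7.* Put $\xi_i(f)=Y_i\{D_i-e(X_i)\}f(X_i)$. We have $E[Y\{D-e(X)\}\mid X]=w(X)\Delta(X)$ and $E[Y^2\{D-e(X)\}^2\mid X]\le w(X)$. Every $f$ in the span of $\mathcal G$ has $\langle f,1\rangle_w=0$. Hence (A.1) holds for the inner product $\langle\cdot,\cdot\rangle_w$, with signal zero under the null and signal $g$ when $\Delta-g$ is constant. Part 1 of the proof of Theorem 2 gives the upper bound.

For the lower bound, let $\mathrm{pr}(Y=y\mid X,D)=[1+y\{D-e(X)\}g(X)]/2$ for $y=\pm1$. Then $\Delta=g$, and the likelihood ratios for $g$ and $g'$ have null inner product $1+\langle g,g'\rangle_w$. Lemma 3 completes the proof. $\square$
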